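\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}
\usepackage[top=3cm,bottom=2cm]{geometry}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newcommand{\ep}{\varepsilon}
\newcommand{\n}[1]{\mathscr{#1}}
\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\D}{\Delta}
\newcommand{\Lap}{\triangle}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{The Critical Order $2/3$ in Finite Difference Optimal Control of
Multiphase Stefan-type Problems with Bounded Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the finite difference approximation of a terminal tracking problem for a
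multiphase Stefan-type equation in any dimension. The domain is convex or $C^1$, the initial
temperature is in $H^1_0\cap L_\infty$, the diffusion and drift coefficients are Lipschitz
in space, and the diffusion coefficients have mild time regularity. For mesh size $h$, the
time step is $O(h)$, the enthalpy graph is smoothed at scale $O(h^2)$ or not at all, and the
initial enthalpy is approximated to $O(h)$ in $H^{-1}$. For bounded targets we prove that the
optimal values, corrected by a known constant, and the true costs of discrete optimal
controls converge with every order below $2/3$. For the optimal values no higher order holds,
even if the target is constant. For targets in $L_q$, $q\ge2$, that are bounded near the
boundary, every order below $\min\{1-1/q,2/3\}$ holds, and this threshold is sharp for the
optimal values in dimensions $d\ge2$. On general Lipschitz domains a positive order is obtained.
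\end{abstract}

{\bf Key words}: optimal control, multiphase Stefan problem, finite differences, rate of
convergence, double obstacle problem, mushy region.

{\bf AMS subject classifications}: 35R35, 49J20, 49M25, 65M06, 65M15, 80A22

\section{Introduction}

\subsection{Optimal Control Problem}

Let $\Omega\subset\bb R^d$ be a bounded Lipschitz domain and $D=\Omega\times(0,T]$. The state
equation is
\begin{equation}\label{PDE}
\partial_t\beta(v)-\m Lv\ni f\ \text{ in }D,\qquad v(\cdot,0)=\Phi,\qquad
v=0\ \text{ on }\partial\Omega\times(0,T],
\end{equation}
where
\[
\m Lv=\sum_{i=1}^d(a_iv_{x_i}+b_iv)_{x_i}-\sum_{i=1}^dc_iv_{x_i}-rv,\qquad
\beta(v)=\beta_c(v)+\sum_{j=1}^m\nu_jH(v-v^j).
\]
The coefficients depend on $(x,t)$, and $H$ is the Heaviside graph, with $H(0)=[0,1]$. The numbers
$v^1<\dots<v^m$ are the transition temperatures, $\nu_j>0$ are the latent heats, and $\beta_c$ is
Lipschitz with $\beta_c'\ge\bar b>0$. \emph{Problem $\m I$} is to minimize
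\[
\n J(f)=\|v(\cdot,T;f)-\Gamma\|_{L_2(\Omega)}^2\quad\text{over}\quad
\n F^R=\{f:\|f\|_{L_\infty(D)}\le R\}.
\]
Its optimal value is denoted by $\n J_*$.

Abdulla and Cosgrove \cite{AC} proved that an optimal control exists and that an implicit finite
difference discretization converges in functional and in control. They extended the work of
Abdulla and Poggi \cite{AP}, where $\m L$ is the Laplacian $\Lap$. Both proofs use
compactness and give no rate.

Error estimates for the state equation go back to Jerome and Rose \cite{JR} and Elliott \cite{El}.
First order in time was obtained by Rulla \cite{Ru}, see also \cite{NSV}, and fully discrete planar
schemes were treated by Rulla and Walkington \cite{RW}. More recent results include \cite{Can,HSV}.
These works measure the temperature in space-time norms and the enthalpy in $H^{-1}$, whereas
Problem $\m I$ involves the temperature at a single instant. For that quantity Droniou and Eymard
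\cite{DE} proved convergence in $L_2(\Omega)$ without a rate. Karlsen, Risebro and Storr{\o}sten
\cite{KRS} obtained the local $L_1$ order $2/(19+d)$ for a wider class of degenerate equations.

Even a first order estimate in $L_2(D)$, interpolated with the energy bound $v_t\in L_2(D)$, gives
only the order $1/2$ at $t=T$. We show that for bounded targets on convex or $C^1$ domains the
critical order is $2/3$. The upper bound uses a functional, defined by a double obstacle problem,
which combines the $H^{-1}$ and $L_1$ contraction properties of \eqref{PDE}. Applied to the exact
solution, it shows that the temperature is almost Lipschitz in time at $t=T$ with values in $L_1$,
for every bounded control. Applied to the error, it controls the effect of the staircase boundary.
The lower bound comes from mushy regions, which store errors on the scale of the mesh and release
them on the scale $h^{1/3}$.

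\subsection{Weak Solution of the Singular PDE}

Fix a measurable initial enthalpy $u_0\in\beta(\Phi)$.

\begin{definition}
A \emph{weak solution} of \eqref{PDE} is a pair $(u,v)$ such that
$v\in L_\infty(D)\cap L_2(0,T;H^1_0(\Omega))$, $v_t\in L_2(D)$, $u\in\beta(v)$ a.e.,
$u_t-\m Lv=f$ in $L_2(0,T;H^{-1}(\Omega))$, and $u(0)=u_0$.
\end{definition}

In \cite{AC} the sets $\{\Phi=v^j\}$ are assumed to be null, so that $\Phi$ determines $u_0$.
We do not need this assumption.

\subsection{Discrete Optimal Control Problem}

Let $h>0$, $\tau=T/n$, $t_k=k\tau$ and $I_k=(t_{k-1},t_k)$. For $\gamma\in\bb Z^d$ put
$x_\gamma=h\gamma$ and $R_\gamma=x_\gamma+[0,h]^d$. The set of interior nodes is
$\m N=\{\gamma:x_\gamma+[-h,h]^d\subset\overline\Omega\}$. Let $\partial\m N$ be the set of the other
nodes that have a neighbor in $\m N$, and let $\m X$ be the space of grid functions vanishing off $\m N$.
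For a grid function $Z$, the step function $\tilde Z$ equals $Z_\gamma$ on $R_\gamma$, and
$D_i^\pm Z$ are the forward and backward difference quotients. If $g$ is a coefficient or a control,
$g^k_\gamma$ is its mean over $R_\gamma\times I_k$. Set $L^k=A^k+B^k$, where
\[
A^k=\sum_iA_i^k,\quad A_i^kZ=-D_i^-(a_i^kD_i^+Z),\quad
B^kZ=\sum_i\big(c_i^kD_i^+Z-D_i^-(b_i^kZ)\big)+r^kZ .
\]
Let $\beta_\ep$ be the standard mollification of $\beta$ with radius $\ep\in(0,1]$, and let
$\beta_0=\beta$. A discretization $\D$ consists of $h$, $\tau$, a number $\ep\in[0,1]$, and a vector
$U^0\in\m X$ bounded by a fixed constant $M_0$.

\begin{definition}
The \emph{discrete state} of a discrete control $[f]=(f^k_\gamma)$ consists of $U^k,V^k\in\m X$,
$1\le k\le n$, such that
\begin{equation}\label{scheme}
\frac{U^k-U^{k-1}}\tau+L^kV^k=f^k,\qquad U^k\in\beta_\ep(V^k)\qquad\text{on }\m N .
\end{equation}
\end{definition}

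Discrete controls are indexed by the cells $R_\gamma\subset\overline\Omega$, and $\n F^R_\D$ is the set
of those bounded by $R$. The map $\n Q_\D:\n F^R\to\n F^R_\D$ takes cell means. The map
$\n P_\D:\n F_\D^R\to\n F^R$ is piecewise constant extension, with value zero off these cells.
\emph{Problem $\m I_\D$} is to minimize
\[
\n I_\D([f])=\sum_{R_\gamma\subset\overline\Omega}h^d|V^n_\gamma-\Gamma_\gamma|^2
\]
over $\n F^R_\D$, where $\Gamma_\gamma$ is the mean of $\Gamma$ over $R_\gamma$. Let $\Gamma_h$ be the
corresponding step function, extended by zero. The functional
\begin{equation}\label{corrected}
\hat{\n I}_\D([f]):=\|\tilde V^n-\Gamma\|^2_{L_2(\Omega)}=\n I_\D([f])+\|\Gamma-\Gamma_h\|^2_{L_2(\Omega)}
\end{equation}
has the same minimizers. The last term is known in advance and may tend to zero arbitrarily
slowly, so we state the rates for $\hat{\n I}_\D$. The two minima are denoted by $\n I_{\D*}$ and
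$\hat{\n I}_{\D*}$.

The initial error is $\rho=\|u_0-\tilde U^0\|_{H^{-1}(\Omega)}$. Two choices are of particular interest.
\begin{enumerate}[(i)]
\item $\ep=0$, and $U^0_\gamma$ is the mean of $u_0$ over $R_\gamma$. Then $\rho\le Ch$ by
Poincar\'e's inequality.
\item $\ep=1/n$ and $U^0_\gamma=\beta_\ep(\Phi_\gamma)$, where $\Phi_\gamma$ is the mean of $\Phi$.
This is the scheme of \cite{AC}. Here $\rho\le C(h+\ep)$ if $\Phi$ is $C^1$ near $\overline\Omega$ and
the $v^j$ are regular values of $\Phi$. Indeed, $u_0-\tilde U^0$ is then $O(h+\ep)$ outside layers of
width $O(h+\ep)$ around finitely many hypersurfaces, and the trace inequality applies in the layers.
\end{enumerate}

\subsection{Main Results}

Put $\alpha(t)=\max_i\|\partial_ta_i(\cdot,t)\|_{L_\infty(\Omega)}$. We assume throughout that
\begin{gather}
\Phi\in H^1_0(\Omega)\cap L_\infty(\Omega),\quad a_i,b_i,c_i\in L_\infty(0,T;W^1_\infty(\Omega)),\quad
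r\in L_\infty(D),\quad 0<a_0\le a_i\le\bar a,\label{data}\\
\int_{T-s}^T\alpha(t)\,dt\le C\sqrt s\qquad(0<s\le T).\label{at}
\end{gather}
Condition \eqref{at} holds if $\alpha\in L_2(0,T)$. It strengthens the condition $\alpha\in L_1(0,T)$
of \cite{AC} at the final time only. The zero trace of $\Phi$ is the compatibility condition with
the boundary data.

\begin{theorem}\label{main}
There is $\lambda_\Omega\in(0,1]$, depending only on $\Omega$ and $\bar a/a_0$ and equal to $1$ if
$\Omega$ is convex or $C^1$, with the following property. Let $2\le q\le\infty$, let
$\Gamma\in L_q(\Omega)$ be bounded near $\partial\Omega$, and let
\[
0<\theta<\theta_q:=\min\Big\{1-\frac1q,\ \frac23\Big\},\qquad e_\D:=h^{\lambda_\Omega}+\tau+\sqrt\ep+\rho .
\]
Then, for all sufficiently small $h$ and $\tau$,
\begin{equation}\label{rate}
|\hat{\n I}_{\D*}-\n J_*|\le\sup_{f\in\n F^R}|\hat{\n I}_\D(\n Q_\D f)-\n J(f)|\le C|\log h|\,e_\D^\theta ,
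\end{equation}
with $C$ independent of $\D$. Moreover, every $[f]\in\n F^R_\D$ satisfies
\begin{equation}\label{subopt}
\n J(\n P_\D[f])-\n J_*\le\n I_\D([f])-\n I_{\D*}+C|\log h|\,e_\D^\theta .
\end{equation}
If the right side of \eqref{subopt} tends to zero along a sequence, then all weak limit points of
$\n P_\D[f]$ in $L_2(D)$ are optimal controls.
\end{theorem}

In particular, let $\Omega$ be convex or $C^1$. If $\tau+\sqrt\ep+\rho=O(h)$, the errors are
$O(h^\theta)$ for every $\theta<\theta_q$. This covers scheme (i) with $\tau=O(h)$. It also covers
scheme (ii) with $\tau=O(h^2)$, for $\Phi$ as described there. If $\Gamma\in L_\infty\cap BV$, the last
term of \eqref{corrected} is $O(h)$, and then $|\n I_{\D*}-\n J_*|=O(h^\theta)$ for every $\theta<2/3$.

\begin{theorem}\label{sharp}
\begin{enumerate}[(a)]
\item Let $d\ge1$ and let $\Omega$ be the unit ball. There are $T$, $R$, a two-phase graph $\beta$,
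a smooth $\Phi$ avoiding the transition temperature, and a constant target $\Gamma$ with the following
property. For every sequence of discretizations with $h,\tau\to0$ there is $r\in L_\infty(D)$ such that,
for $\m L=\Lap-r$,
\[
\limsup\ h^{-2/3}|\log h|\,|\hat{\n I}_{\D*}-\n J_*|>0 .
\]
\item Let $d\ge2$ and $2\le q<\infty$. There is a two-phase problem with smooth domain, coefficients
and initial temperature with the following property. For every sequence of discretizations with
$\tau=T/n$ and $h=O(\tau)$, indexed by all large $n$, there is $\Gamma\in L_q(\Omega)$, constant near
$\partial\Omega$, such that
\[
\limsup\ \tau^{-\theta}|\hat{\n I}_{\D*}-\n J_*|=\infty\qquad\text{for all }\theta>1-1/q .
\]
\end{enumerate}
\end{theorem}

Thus $2/3$ is the critical order of the optimal values for $q\ge3$ in every dimension. For $d\ge2$ and
scheme (i) with $\tau\asymp h$, the critical order is $\theta_q$ for every $q\ge2$. We do not decide the
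endpoint $\theta=\theta_q$. We also do not claim that \eqref{subopt}, the power of $\ep$, or the value of
$\lambda_\Omega$ on other Lipschitz domains is optimal.

\section{Preliminary Results}

Below, $\eta>0$ is an arbitrarily small fixed number and $\ell=|\log h|$. Constants may depend on $\eta$,
$R$, $M_0$ and the data, but not on the control or on $\D$. We extend $v$ by zero outside $\Omega$, and we extend
the coefficients so as to preserve their bounds and Lipschitz continuity in $x$. We write $\dist(x)$ for the
distance to $\partial\Omega$. The symbols $\|\cdot\|_p$ and $(\cdot,\cdot)$ refer to integrals in $x$, or to
sums with weight $h^d$ for grid functions. Put
\[
a(t;v,\psi)=\sum_i\int_\Omega a_iv_{x_i}\psi_{x_i}\,dx,\qquad \m Av=-\sum_i(a_iv_{x_i})_{x_i},\qquad
\m B=-\m L-\m A .
\]
The form with coefficients $\partial_ta_i$ is denoted by $a_t$. Both $\m B$ and $\m B^*$ are bounded from
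$H^1_0$ to $L_2$.

\begin{lemma}\label{wp}
Problem \eqref{PDE} has a unique weak solution, and $u$ is nondecreasing as a function of $(u_0,f)$.
Moreover,
\begin{equation}\label{basic}
\|v\|_{L_\infty(D)}+\sup_t\|\nabla v(t)\|_2+\|v_t\|_{L_2(D)}\le C .
\end{equation}
For every $t$ we have $u(t)=\beta_c(v(t))+\sum_j\nu_j\chi_j(t)$ with $\chi_j\in H(v-v^j)$, and
\begin{equation}\label{timegap}
\sum_k\int_{I_k}\!\int_\Omega\Big[(1-\chi_j(t_k))(v(t)-v^j)^++\chi_j(t_k)(v(t)-v^j)^-\Big]dx\,dt\le C\tau^2 .
\end{equation}
\end{lemma}

\begin{proof}
Uniqueness follows by the classical $H^{-1}$ method. For two solutions, $Z=\m A^{-1}(u-\bar u)$ satisfies
\[
\tfrac d{dt}a(t;Z,Z)=-2(u-\bar u,v-\bar v)-2(v-\bar v,\m B^*Z)-a_t(Z,Z)\le C(1+\alpha)\,a(t;Z,Z).
\]

For existence, let $\delta>0$ and let $\Phi_\delta\in H^1_0$ solve
$\beta_\delta(\Phi_\delta)-\delta\Lap\Phi_\delta=u_0$. This function is uniformly bounded and monotone in
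$u_0$. Since $|\beta_\delta^{-1}-\beta^{-1}|\le\delta$, testing with $\Phi_\delta-\Phi$ gives
$\|\nabla\Phi_\delta\|_2\le C$. Hence $\beta_\delta(\Phi_\delta)\to u_0$ in $H^{-1}$. Galerkin's method, with
the test function $v_t$, gives a solution of
\begin{equation}\label{reg}
u_t+\m Av=F:=f-\m Bv,\qquad u=\beta_\delta(v),\qquad v(0)=\Phi_\delta,
\end{equation}
with the last two bounds in \eqref{basic} uniform in $\delta$. In particular $\|F(t)\|_2\le C$.
For a subsolution and a supersolution, testing with approximations of $\one_{\{v>\bar v\}}$ gives
$\frac d{dt}\int(u-\bar u)^+\le C\int(u-\bar u)^+$. This proves comparison, and comparison with
$\pm Ce^{Ct}$ gives the first bound in \eqref{basic}. As $\delta\to0$, a subsequence of the temperatures converges
in $C([0,T];L_2)$, and the enthalpies converge weakly in $L_2$ for every $t$. The limit is the weak solution.
It inherits \eqref{basic} and comparison, and $u(t)\in\beta(v(t))$ by maximal monotonicity.

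For \eqref{timegap} we adapt the argument of \cite{Ru,NSV}. In \eqref{reg} both $v_t$ and $\m Av$ lie in
$L_2(D)$. Hence $v\in C([0,T];H^1_0)$, and $N(t)=a(t;v,v)$ is absolutely continuous with
$N'=2(F-u_t,v_t)+a_t(v,v)$. As $u_tv_t\ge0$, it follows that $\int_0^T|N'|\le C$. Let $\Psi$ be a primitive
of $\beta$, and let $\Psi_\delta$ be its mollification. For $t\in I_k$,
\begin{align*}
\int_\Omega\big[\Psi_\delta(v(t))-\Psi_\delta(v(t_k))-u(t_k)(v(t)-v(t_k))\big]
&=\int_t^{t_k}(u_t(s),v(s)-v(t))\,ds\\
&\le C\tau\int_{I_k}\big(\|v_t\|_2+|N'|+\alpha\big).
\end{align*}
Here we used \eqref{reg} and $-a(s;v(s),v(s)-v(t))\le\frac12a(s;v(t),v(t))-\frac12N(s)$. Integrate in $t$,
sum in $k$, and let $\delta\to0$. The limiting integrand is a sum of nonnegative terms, one for
$\beta_c$ and one for each jump. The $j$-th jump contributes $\nu_j$ times the integrand in \eqref{timegap}.
\end{proof}

The energy bound gives $\int_{T-s}^T\|v_t\|_1\le C\sqrt s$. The next lemma almost doubles this exponent,
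and it is what makes orders above $1/2$ possible.

\begin{lemma}\label{final}
Let $z=(v-v^*)^\pm$, where $v^*\in\m K:=\{0,v^1,\dots,v^m\}$. For $0<s\le T$ and
$\psi\in L_2(0,T;H^1(\Omega))\cap L_\infty(D)$,
\begin{equation}\label{finalest}
\int_{T-s}^T\|v_t\|_1\,dt\le Cs^{1-\eta},\qquad
\Big|\int_{T-s}^Ta(t;z,\psi)\,dt\Big|\le Cs^{1-\eta}\|\psi\|_{L_\infty(D)} .
\end{equation}
\end{lemma}

\begin{proof}
We work with \eqref{reg} for small $\delta$. Let $M$ bound $|v|$ and all $|v^j|$.

\emph{Step 1: the flux is controlled by $\|v_t\|_1$.} Let $J=(p,p')$ be a component of
$(-M-1,M+1)\setminus\m K$, and let $J_\delta=[p+\delta,p'-\delta]$. Let $g_J$ equal $1$ on $J_{2\delta}$,
vanish off $J_\delta$, and be linear in between. Let $g$ be the Lipschitz function supported in $J_\delta$
with $g'=|g_J'|-2/|J_\delta|$ there. Then $|g|\le2$ and $g(0)=g_J(0)=0$. Where $v\in J_\delta$ we have
$|u_t|\le C|v_t|$. Testing \eqref{reg} with $g(v)$ therefore gives
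$\int|g_J'(v)||\nabla v|^2\le C(1+\|v_t\|_1)$. Testing with $g_J(v)\psi$ now gives, for a.e.\ $t$,
\begin{equation}\label{flux}
\Big|\sum_i\int_\Omega a_i\,g_J(v)v_{x_i}\psi_{x_i}\Big|\le C(1+\|v_t\|_1)\|\psi\|_\infty .
\end{equation}
Let $\m K_\delta$ be the $2\delta$-neighborhood of $\m K$, and let
$N_\delta(t)=\int_{\{v\in\m K_\delta\}}|\nabla v|^2$. The test function $\int_0^v\one_{\m K_\delta}$ is
$O(\delta)$, and it gives $\int_0^TN_\delta\le C\delta$.

\emph{Step 2: a truncated energy.} For $\kappa>0$ put
\[
\m E_\kappa(t)=\max\big\{a(t;v,Z)-\tfrac12a(t;Z,Z):\ Z\in H^1_0(\Omega),\ |Z|\le\kappa\big\}.
\]
This is a continuous and uniformly bounded function of $t$. Summing \eqref{flux} over $J$ gives
\begin{equation}\label{upperE}
\m E_\kappa(t)\le C\kappa(1+\|v_t\|_1)+CN_\delta(t).
\end{equation}
The Lewy--Stampacchia inequality (see \cite{Ro,GM}) states that the maximizer $Z$ satisfies
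$-(\m Av)^-\le\m AZ\le(\m Av)^+$. Thus $\m AZ=\vartheta\m Av$ with $0\le\vartheta\le1$. By the variational
inequality, $Z$ maximizes the linear functional $(\m Av-\m AZ,\cdot)$ over the admissible set. Hence
\begin{equation}\label{splitE}
\m E_\kappa=\tfrac12a(t;Z,Z)+\kappa\int_\Omega(1-\vartheta)|\m Av| .
\end{equation}
For $t'>t$, using $Z(t')$ as a competitor at time $t$ gives
\[
\m E_\kappa(t')-\m E_\kappa(t)\le\big((\m AZ)(t'),v(t')-v(t)\big)+C\sqrt{\m E_\kappa(t')}\int_t^{t'}\alpha .
\]
Consequently, in the sense of distributions,
\[
\m E_\kappa'\le\int_\Omega\vartheta(F-u_t)v_t+C\alpha\sqrt{\m E_\kappa}
\le-\frac{\bar b}2\int_\Omega\vartheta v_t^2+C+C\alpha\sqrt{\m E_\kappa}.
\]
By \eqref{at} and Young's inequality, for $t_*\in[T-s,T]$,
\begin{equation}\label{propE}
\sup_{[t_*,T]}\m E_\kappa+\int_{t_*}^T\!\int_\Omega\vartheta v_t^2\le C(\m E_\kappa(t_*)+s).
\end{equation}
The constants do not depend on $\kappa$.

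\emph{Step 3: a Campanato-type iteration.} Put $X(s)=\m E_s(T-s)+s$. We have
\[
|v_t|\le\vartheta|v_t|+\bar b^{-1}(1-\vartheta)(|\m Av|+|F|).
\]
So \eqref{splitE} and \eqref{propE} with $\kappa=s$ give
\begin{equation}\label{vtX}
\int_{T-s}^T(1+\|v_t\|_1)\,dt\le CX(s).
\end{equation}
Let $0<\varsigma\le1/2$ and $s\ge\sqrt\delta$. By \eqref{upperE} and \eqref{vtX}, some
$t_*\in(T-s,T-s/2)$ satisfies $\m E_{\varsigma s}(t_*)\le C\varsigma X(s)+C\delta/s$. Then \eqref{propE} yields
\[
X(\varsigma s)\le C_0\varsigma X(s)+C_0s,
\]
with $C_0$ independent of $\varsigma$. Fix $\varsigma$ such that $C_0\varsigma\le\frac12\varsigma^{1-\eta}$, and
iterate from $s=T$. It follows that the left side of \eqref{vtX} is at most $Cs^{1-\eta}$ for $s\ge\sqrt\delta$.

Letting $\delta\to0$ proves the first estimate. For the second, sum \eqref{flux} over the intervals $J$ on
one side of $v^*$ and integrate in time. The corresponding sum of the fields $g_J(v)\nabla v$ converges weakly
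in $L_2(D)$ to $\pm\nabla z$.
\end{proof}

Let $\Lambda(\xi)=\prod_j(1-|\xi_j|)^+$. Let $\Lambda_i$ be the measure on the hyperplane $\{\xi_i=0\}$ with
density $\prod_{j\ne i}(1-|\xi_j|)^+$. We use the following averages, which are standard in the theory of
difference schemes with nonsmooth solutions \cite{JS}:
\[
\hat g_\gamma=\int g(x_\gamma+h\xi)\Lambda(\xi)\,d\xi,\qquad
(T_ig)_\gamma=\int g(x_\gamma+h\xi)\,d\Lambda_i(\xi).
\]

\begin{lemma}\label{second}
Let $z$ be as in Lemma~\ref{final}. Let $\mathfrak m_{\gamma,t}$ be signed measures on $[-5,5]^d$, measurable in
$t$, that annihilate affine functions. Suppose that each has a density bounded by $2$, possibly after
subtracting one of the $\Lambda_i$. Then, for $0<s\le T$,
\begin{equation}\label{secondest}
\int_{T-s}^T\sum_\gamma h^d\Big|\int z(x_\gamma+h\xi,t)\,d\mathfrak m_{\gamma,t}(\xi)\Big|\,dt\le Ch^2\ell\,s^{1-\eta}.
\end{equation}
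Moreover, for small $\sigma>0$,
\begin{equation}\label{strip}
\int_{T-s}^T\int_{\{\dist<\sigma\}}|v|\le C\sigma^2|\log\sigma|\,s^{1-\eta},\qquad
\int_{\{\dist<\sigma\}}|v(T)|\le C\sigma^{2-3\eta}.
\end{equation}
\end{lemma}

\begin{proof}
Only nodes within distance $Ch$ of $\Omega$ contribute. Let $\psi_{\gamma,t}$ be the Newtonian potential, for the
frozen operator $-\sum_ia_i(x_\gamma,t)\partial_i^2$, of the image of $\mathfrak m_{\gamma,t}$ under
$\xi\mapsto x_\gamma+h\xi$. A flat single layer with Lipschitz density has bounded gradient. Together with the
vanishing moments, this gives
\[
|\psi_{\gamma,t}(x)|+|x-x_\gamma||\nabla\psi_{\gamma,t}(x)|\le Ch^2(h+|x-x_\gamma|)^{-d}.
\]
The sum of the right side over $\gamma$, with weight $h^d$, is at most $Ch^2\ell$. The inner integral in
\eqref{secondest} equals $\sum_ia_i(x_\gamma,t)\int_\Omega z_{x_i}\partial_i\psi_{\gamma,t}$. Replacing
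$a_i(x_\gamma,t)$ by $a_i(x,t)$ costs at most $Ch^2\ell s$ in total. Now apply \eqref{finalest} to
$\psi=\sum_\gamma\pm h^d\psi_{\gamma,t}$, with the signs of the inner integrals. This proves \eqref{secondest}.

Let $\pi$ be the uniform probability density on $[-3,3]^d$, and let $0\le\nu\le1$ be supported in $[-2,2]^d$.
The measure $\mathfrak m=(\pi*\nu-\nu)\,d\xi$ is admissible, and $\pi*\nu=6^{-d}\int\nu$ on $[-1,1]^d$. Since
$z\ge0$, writing $z$ for $z(x_\gamma+h\xi,t)$ we get
\begin{equation}\label{harnack}
6^{-d}\int\nu\,d\xi\int_{[-1,1]^d}z\,d\xi\le\int\nu z\,d\xi+\Big|\int z\,d\mathfrak m\Big| .
\end{equation}
For $\gamma\notin\m N$ take $z=v^\pm$, and let $\nu$ be the indicator of
$\{\xi\in[-2,2]^d:x_\gamma+h\xi\notin\Omega\}$. Then $\nu z=0$, and $\int\nu\ge c$ because $\Omega$ is Lipschitz.
The cubes $x_\gamma+[-h,h]^d$ with $\gamma\notin\m N$ cover $\{\dist<h/4\}$. So \eqref{secondest} with $h=4\sigma$
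gives the first bound in \eqref{strip}. The second follows from the first with $s=\sigma^2$ and from
\eqref{finalest}.
\end{proof}

For grid functions put $|\nabla Z|=\sum_i(|D_i^+Z|+|D_i^-Z|)$ and $a^k(Y,Z)=(A^kY,Z)$. By \eqref{data}, there is
$C_1\ge1$ such that
\begin{equation}\label{lower}
|B^kZ|+|B^{k*}Z|\le C_1(|Z|+|\nabla Z|)\qquad\text{at every node}.
\end{equation}
For small $h$ the off-diagonal entries of $L^k$ are nonpositive.

\begin{lemma}\label{CZ}
Let $1<p<\infty$ and let $h$ be small. If $w_i$ are finitely supported grid functions, then the solution
$z=(A^k+1)^{-1}\sum_iA_i^kw_i$ on the whole lattice satisfies $\|z\|_p\le C_p\sum_i\|w_i\|_p$.
\end{lemma}

\begin{proof}
By duality it suffices to prove $\|A_i^k\psi\|_p\le C\|(A^k+1)\psi\|_p$ for all $p\in(1,\infty)$. Put
$S=\sum_i\|D_i^-D_i^+\psi\|_p$. For constant coefficients, the Marcinkiewicz multiplier theorem gives
$S\le C\|A^k\psi\|_p$. Freezing the coefficients on a partition of unity of diameter $\varrho\ge h$ gives
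\[
S\le C\|A^k\psi\|_p+C\varrho S+C_\varrho(\|\nabla\psi\|_p+\|\psi\|_p).
\]
Fix $\varrho$ small. It remains to use $\|\nabla\psi\|_p\le\varrho'S+C_{\varrho'}\|\psi\|_p$ with small fixed
$\varrho'$, together with $\|\psi\|_p\le\|(A^k+1)\psi\|_p$. The latter holds because $(A^k+1)^{-1}$ is a symmetric
Markov kernel.
\end{proof}

The next lemma is a discrete version of the cone barriers of Miller \cite{Mi}.

\begin{lemma}\label{barrier}
There is $\lambda\in(0,1)$, depending only on $\Omega$ and $\bar a/a_0$, such that for small $h$ there is a function
$\omega$ on $\m N\cup\partial\m N$ with
\begin{equation}\label{omega}
\omega_\gamma\asymp(\dist(x_\gamma)+h)^\lambda,\qquad
A^k\omega-2C_1|\nabla\omega|\ge\one_{\{\omega<c_0\}}\ \text{ on }\m N\text{ for all }k .
\end{equation}
Here $c_0>0$ is independent of $h$. If $\Omega$ is convex or $C^1$, any $\lambda\in(0,1)$ can be taken.
\end{lemma}

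\begin{proof}
Put $\m G Z=A^kZ-2C_1|\nabla Z|$. If $2C_1h\le a_0$, this operator is monotone:
\begin{equation}\label{touch}
Z\le Y\text{ at the neighbors of }\gamma\text{ and }Z_\gamma=Y_\gamma
\quad\Longrightarrow\quad(\m GZ)_\gamma\ge(\m GY)_\gamma .
\end{equation}
There are $\sigma\in(0,1)$, $r_0>0$ and unit vectors $e=e_\xi$, $\xi\in\partial\Omega$, such that
$\overline\Omega\cap B_{r_0}(\xi)\subset\xi+\m C$, where $\m C=\{x:x\cdot e\ge-\sigma|x|\}$. If $\Omega$ is convex or
$C^1$, then $\sigma$ can be arbitrarily small. We need a $\lambda$-homogeneous function $\varphi$, smooth and
positive near $\m C\setminus\{0\}$, such that $-\tr(\mathsf aD^2\varphi)\ge c|x|^{\lambda-2}$ on $\m C$ for all
symmetric matrices $\mathsf a$ with spectrum in $[a_0,\bar a]$.

For a given $\lambda<1$ and small $\sigma$, take $\varphi=p^\lambda$ with $p=x\cdot e+2\sigma|x|$. Then
\[
-\tr(\mathsf aD^2\varphi)\ge\lambda p^{\lambda-2}\big[(1-\lambda)a_0(1-2\sigma)^2-4\sigma d\bar a\big].
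\]
For general $\sigma$ and $d\ge2$, take $\varphi=|x|^\lambda(2-\exp(-Np))$ with $p=1+x\cdot e/|x|$. When $\lambda=0$,
$-\tr(\mathsf aD^2\varphi)$ is a positive multiple of $N\mathsf a\nabla p\cdot\nabla p-\tr(\mathsf aD^2p)$. On
$\m C\cap\{|x|=1\}$ the gradient of $p$ vanishes only at $e$, where $D^2p=e\otimes e-\mathrm{Id}$. So this
expression is positive for large $N$, and the inequality persists for small $\lambda>0$.

Put $\omega_\xi(x)=\varphi(x')$ with $x'=x-\xi+Khe$. For $x\in\overline\Omega\cap B_{r_0}(\xi)$ we have
$x'\in\m C$ and $|x'|\asymp|x-\xi|+Kh$. Taylor's formula gives
\[
\m G\omega_\xi\ge|x'|^{\lambda-2}(c-C/K-C|x'|)\ge1,
\]
if $K$ is large and $r_0,h$ are small. Choose $c_0$ such that $\omega_\xi>c_0$ for $r_0/2\le|x-\xi|<r_0$. Let
$\omega_\gamma$ be the minimum of $c_0$ and the numbers $\omega_\xi(x_\gamma)$, where $\xi$ ranges over the points
of a finite $h$-net of $\partial\Omega$ with $|x_\gamma-\xi|<r_0$. Then \eqref{omega} follows from \eqref{touch}.
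\end{proof}

We set $\lambda_\Omega=1$ if $\Omega$ is convex or $C^1$, and then take $\lambda=1-\eta$. Otherwise we set
$\lambda_\Omega=\lambda$. Note that $\omega_\gamma<\sigma$ implies $\dist(x_\gamma)+h\le C\sigma$, so these nodes have
total weight at most $C\sigma$.

\section{Discrete Energy Estimates}

Let $\alpha_k=\int_{I_{k-1}\cup I_k}\alpha$ for $k\ge2$, and put $\alpha_1=0$, $a^0=a^1$. On $\m X$ the forms $a^k$ and
$a^{k-1}$ agree up to a factor $1+C\alpha_k$, and $\sum_k\alpha_k\le C$.

\begin{theorem}[Bounds for the discrete state]\label{apriori}
For small $h$ and $\tau$ the discrete state exists, is unique, and depends continuously and monotonically on the
control. Moreover,
\begin{equation}\label{discb}
\max_k\big(\|U^k\|_\infty+\|V^k\|_\infty\big)+\max_{t_k\ge T/2}\|\nabla V^k\|_2\le C,\qquad
\sum_{\omega_\gamma<\sigma}h^d|V^n_\gamma|\le C\sigma^{2-\eta}\quad(\sigma>0).
\end{equation}
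\end{theorem}

\begin{proof}
For small $\tau$ the operator $\beta_\ep+\tau L^k$ is maximal monotone and strongly monotone on $\m X$. This gives
existence, uniqueness and continuity. At a nonnegative maximum of a grid function $Z$ we have $L^kZ\ge-C_1Z$.
For two states with $U^{k-1}\le\bar U^{k-1}$ and $f^k\le\bar f^k$, apply this to $V^k-\bar V^k$. It gives first
$V^k\le\bar V^k$, and then $U^k\le\bar U^k$. Applied at the extrema of $U^k$, it gives the uniform bounds by
Gronwall's lemma.

Testing \eqref{scheme} with $V^k$, and using the convexity of a primitive of $\beta_\ep^{-1}$, gives
$\sum_k\tau N_k\le C$ for $N_k=a^k(V^k,V^k)$. Testing with $V^k-V^{k-1}$ gives
\[
N_k\le(1+C\alpha_k)N_{k-1}+C\tau(1+N_k),\qquad k\ge2 .
\]
Starting from an index with $t_k\le T/2$ and $N_k\le C$, we obtain the gradient bound.

For the last estimate, let $K$ be large and define $S^k,P^k\in\m X$ by
\[
S^k=(V^k-K\omega)^+,\qquad P^k=\big(U^k-\max\beta_\ep(K\omega)\big)^+ .
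\]
They have the same support, and $\bar bS^k\le P^k\le C$. On that support $\omega\le C/K$. Hence
$L^k\omega\ge\frac12$ and $L^{k*}\omega\ge\frac12$ there, by \eqref{lower} and \eqref{omega}. If $K\ge2R$, the sign of the
off-diagonal entries gives $P^k-P^{k-1}+\tau L^kS^k\le0$ on $\m N$. It also gives
$L^{k*}(\omega\one_{\m N})\ge L^{k*}\omega$ on $\m N$. So $Y_k(K)=(P^k,\omega)$ satisfies
\[
Y_k(K)+\tfrac\tau2\|S^k\|_1\le Y_{k-1}(K),\qquad
Y_k(2K)\le C\sum_{V^k>2K\omega}h^d\omega\le\frac CK\|S^k\|_1 .
\]
Therefore $Y_l(2K)\le CY_k(K)/(K(t_l-t_k))$ for $l>k$. Iterating over $N$ blocks of $\lfloor n/N\rfloor$ steps
gives $Y_n(K)\le C_NK^{-N}$. Splitting the nodes according to whether $\omega<K^{-N/2}$, we get
$\|S^n\|_1\le C_NK^{-N/2}$. The negative part is treated in the same way. Thus
\[
\sum_{\omega_\gamma<\sigma}h^d|V_\gamma^n|\le CK\sigma^2+C_NK^{-N/2}.
\]
For small $\sigma$ take $K=\sigma^{-\eta}$ and $N\ge4/\eta$. For the other $\sigma$ the bound is trivial.
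\end{proof}

Fix $f\in\n F^R$. Let $(u,v)$ be its state, and let $(U^k,V^k)$ be the state of $\n Q_\D f$. Let $\bar v^k$ be the mean
of $v$ over $I_k$. Define elements of $\m X$ by
\[
y^k=\one_{\m N}\widehat{\bar v^k},\qquad W^k=y^k-V^k,\qquad E^k=\one_{\m N}\widehat{u(t_k)}-U^k .
\]
Averaging destroys the relation $u\in\beta(v)$. We measure the defect on $\m N$ by
\begin{equation}\label{gap}
G^k=\int_{\beta_\ep(y^k)}^{\widehat{u(t_k)}}\big(\beta_\ep^{-1}(\xi)-y^k\big)\,d\xi\ge0 .
\end{equation}
Any element of $\beta_\ep(y^k)$ may be used as the lower limit. The integral is convex in its upper limit, and with
upper limit $U^k$ it is at least $\frac{\bar b}2|W^k|^2$. Hence
\begin{equation}\label{diss}
\m D^k:=E^kW^k+G^k\ge\tfrac{\bar b}2|W^k|^2 .
\end{equation}

\begin{lemma}\label{cons}
We have $\sum_k\tau\|G^k\|_1\le C(h^2\ell+\tau^2+\ep)$. There are also grid functions $z^k$ and numbers
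$\varrho_k\ge0$ such that, for all $Z\in\m X$,
\begin{gather}
\big|(E^k-E^{k-1},Z)+\tau(W^k,L^{k*}Z)+\tau(z^k,A^kZ)\big|\le\varrho_k\|\nabla Z\|_2,\label{erreq}\\
\sum_k\tau\|z^k\|_1\le Ch^{2-\eta},\qquad\sum_k\varrho_k\le C(h+\tau).\nonumber
\end{gather}
\end{lemma}

\begin{proof}
We drop the index $k$ where possible.

\emph{The defect.} We have
$G=\max_V[\widehat{u(t_k)}(V-y)-\Psi_\ep(V)+\Psi_\ep(y)]$. The maximum is attained in a bounded set, on which
$|\Psi_\ep-\Psi|\le C\ep$. Maximizing separately for $\beta_c$ and for each jump gives
\[
G\le C\ep+\frac1{2\bar b}\big|\widehat{\beta_c(v(t_k))}-\beta_c(y)\big|^2
+\sum_j\nu_j\big[(1-\hat\chi_j(t_k))(y-v^j)^++\hat\chi_j(t_k)(y-v^j)^-\big].
\]
The square contributes $C(h^2+\tau^2)$ by Poincar\'e's inequality and \eqref{basic}. By Jensen's inequality,
$(y-v^j)^+$ is at most the mean over $I_k$ of $\hat z$, where $z=(v-v^j)^+$. Apply \eqref{harnack} with
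$\nu(\xi)=(1-\chi_j(x_\gamma+h\xi,t_k))\Lambda(\xi)$, so that $\int\nu=1-\hat\chi_j(t_k)$. After summation and
integration, the first term on the right of \eqref{harnack} contributes $C\tau^2$ by \eqref{timegap}. The second
contributes $Ch^2\ell$ by \eqref{secondest}. The terms with $(y-v^j)^-$ are symmetric.

\emph{The error equation.} Let $IZ\in H^1_0(\Omega)$ be the multilinear interpolant of $Z$. Then
\[
(g,IZ)=(\hat g,Z),\qquad\|IZ-\tilde Z\|_2\le Ch\|\nabla Z\|_2,\qquad
\partial_iIZ=\sum_\gamma(D_i^+Z)_\gamma\,\phi^i_\gamma ,
\]
where $\phi^i_\gamma(x_\gamma+h\xi)=\one_{[0,1]}(\xi_i)\prod_{j\ne i}(1-|\xi_j|)^+$. Also
$(g_{x_i},\phi^i_\gamma)=h^d(D_i^+T_ig)_\gamma$. Put $w_i=T_i\bar v-\hat{\bar v}$. We apply the Poincar\'e and trace
inequalities on cubes of side $O(h)$, noting that $\bar v$ vanishes on a fixed portion of such a cube around each
$\gamma\notin\m N$. This gives
\begin{equation}\label{poinc}
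\|\nabla y\|_2\le C,\qquad\|w_i\|_2^2+\sum_\gamma\int_{x_\gamma+[-h,h]^d}|\bar v-y_\gamma|^2\le Ch^2 .
\end{equation}

Test \eqref{PDE} with $IZ$ and integrate over $I_k$. In the principal part, replace $a_i$ by its time mean. In
$(v,\m B^*IZ)$, replace $v$ by $\bar v$. The error is at most
$C\tau\|\nabla Z\|_2\int_{I_k}(\alpha+\|v_t\|_2)$. All coefficients now enter through their time means, which we
mark by a bar. Write $\simeq$ for equality up to $Ch\|\nabla Z\|_2$. By \eqref{poinc} and the Lipschitz continuity of
$a_i,b_i,c_i$,
\begin{align*}
(\bar r\bar v-\bar f,IZ)&\simeq(\bar r\tilde y-\bar f,\tilde Z)=(r^ky-f^k,Z),\\
(\bar b_i\bar v,\partial_iIZ)&\simeq(b_i^ky,D_i^+Z),\\
(\bar c_i\bar v_{x_i},IZ)&\simeq(\bar v_{x_i},I(c_i^kZ))=-(\bar v,\partial_iI(c_i^kZ))\simeq(c_i^kD_i^+y,Z),\\
\sum_i(\bar a_i\bar v_{x_i},\partial_iIZ)&\simeq\sum_i(A_i^kT_i\bar v,Z)=(\hat{\bar v}+z,A^kZ)+(z,Z).
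\end{align*}
In the last line $z$ is the function of Lemma~\ref{CZ}. That lemma with $p=2$ gives $(z,Z)\simeq0$. Subtracting
\eqref{scheme} gives \eqref{erreq} with
\[
z^k=(z+\hat{\bar v}-y)\one_{\m N\cup\partial\m N},\qquad
\varrho_k=C\tau\Big(h+\int_{I_k}(\alpha+\|v_t\|_2)\Big).
\]
By \eqref{strip}, $\sum_k\tau\|\hat{\bar v}-y\|_1\le Ch^2\ell$. By \eqref{secondest} with
$\mathfrak m=\Lambda_i-\Lambda\,d\xi$, also $\sum_k\tau\|w_i\|_1\le Ch^2\ell$. Finally,
\[
\|z\one_{\m N\cup\partial\m N}\|_1\le C\|z\|_p\le C_ph^{-d(1-1/p)}\sum_i\|w_i\|_1 ,
\]
and we take $p$ close to $1$.
\end{proof}

From now on $\kappa=h^{\lambda-\eta}+\tau+\sqrt\ep+\rho$.

\begin{theorem}[Energy estimate for the error]\label{energy}
There are functions $\vartheta^k:\m N\to[0,1]$ such that
\begin{equation}\label{energyest}
\sum_{k=1}^n\tau\big(\|\vartheta^k\m D^k\|_1+\|G^k\|_1\big)\le C\kappa^2,\qquad
\max_{1\le k\le n}\|(1-\vartheta^k)\,\omega E^k\|_1\le C\kappa .
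\end{equation}
\end{theorem}

\begin{proof}
Put
\[
\m E^k=\max\big\{(E^k,Z)-\tfrac12a^k(Z,Z):\ Z\in\m X,\ |Z|\le\kappa\omega\big\}.
\]
Since $(E^0,Z)=(u_0,IZ)-(\tilde U^0,\tilde Z)$, we have $\m E^0\le C(\rho+h)^2$. Let $Z$ be the maximizer at step
$k\ge1$. We omit the index $k$ in pointwise formulas.

Where $|Z|<\kappa\omega$ we have $AZ=E$. Where $Z=\kappa\omega$, optimality, \eqref{touch} and \eqref{omega} give
\[
E\ge AZ\ge2C_1|\nabla Z| .
\]
The symmetric statement holds where $Z=-\kappa\omega$. Thus $AZ=\vartheta E$ on $\m N$, with $0\le\vartheta\le1$ and
$\vartheta=1$ off the contact set. Moreover,
\begin{equation}\label{splitD}
\m E^k=\tfrac12a^k(Z,Z)+\kappa\|(1-\vartheta)\omega E\|_1,\qquad\|A^kZ\|_\infty\le C(1+\kappa h^{\lambda-2}).
\end{equation}
The second bound uses $|AZ|\le|E|$ on $\m N$, and $|Z|\le C\kappa h^\lambda$ next to $\partial\m N$.

At a contact node, \eqref{lower} gives $|L^*Z-\vartheta'E|\le C_1|Z|$ for some
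$\vartheta'\in[\vartheta/2,3\vartheta/2]$. Hence at every node of $\m N$,
\[
WL^*Z\ge\tfrac12\vartheta\m D-\tfrac32G-C_1\vartheta|W|(|Z|+|\nabla Z|)-C_1(1-\vartheta)|W||Z| .
\]
By \eqref{diss}, the third term is at most $\frac14\vartheta\m D+C(Z^2+|\nabla Z|^2)$ in absolute value.
Inequality \eqref{diss} also gives $|W|\le C(|E|+\sqrt G)$. So the last term is at most
$C(\kappa(1-\vartheta)\omega|E|+G+Z^2)$ in absolute value. Summing over $\m N$, and using \eqref{splitD} and the
discrete Poincar\'e inequality, we obtain
\[
(W^k,L^{k*}Z)\ge\tfrac14\|\vartheta^k\m D^k\|_1-C\|G^k\|_1-C\m E^k .
\]
Using $Z/(1+C\alpha_k)$ as a competitor at step $k-1$ gives
$\m E^k\le(1+C\alpha_k)\m E^{k-1}+(E^k-E^{k-1},Z)$. With \eqref{erreq} this yields
\begin{align*}
\m E^k+\tfrac\tau4\|\vartheta^k\m D^k\|_1\le{}&(1+C\alpha_k)\m E^{k-1}+C\tau\m E^k+C\varrho_k\sqrt{\m E^k}\\
&+C\tau\|G^k\|_1+C\tau(1+\kappa h^{\lambda-2})\|z^k\|_1 .
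\end{align*}
By Lemma~\ref{cons}, the second line sums over $k$ to at most
$C(h^{2-\eta}+\tau^2+\ep+\kappa h^{\lambda-\eta})\le C\kappa^2$, and $\sum_k\varrho_k\le C\kappa$. Gronwall's lemma
gives $\max_k\m E^k+\sum_k\tau\|\vartheta^k\m D^k\|_1\le C\kappa^2$. In view of \eqref{splitD}, this proves
\eqref{energyest}.
\end{proof}

\section{Proofs of the Main Results}

Theorem~\ref{main} follows from an estimate for the final temperature.

\begin{theorem}\label{approx}
Let $\Omega'\Subset\Omega$, $3/2\le p\le2$ and $0<\theta'<1$. For small $h$ and $\tau$, uniformly in $f\in\n F^R$,
\[
\|v(T)-\tilde V^n\|_{L_1(\Omega)}\le C\ell\,e_\D^{2\theta'/3},\qquad
\|v(T)-\tilde V^n\|_{L_p(\Omega')}\le C\ell\,e_\D^{\theta'/p}.
\]
\end{theorem}

\begin{proof}
The states are bounded, so we may assume that $\kappa$ is small. Put $W=\one_{\m N}\widehat{v(T)}-V^n$, and let
$M\ge1$ be a uniform bound for $|W|$. As in \eqref{poinc}, $\tilde W$ differs from $v(T)-\tilde V^n$ by $O(h)$ in $L_2$.
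We claim that, for $\kappa^{2/3}\le\mu\le M$ and $\sigma>0$,
\begin{equation}\label{level}
\sum_{\omega_\gamma\ge\sigma}h^d(|W_\gamma|-\mu)^+\le C\Big(\frac{\ell\,\kappa^{1-\eta}}{\sqrt\mu}+\frac\kappa\sigma\Big).
\end{equation}
To prove it, we select a step shortly before $T$ at which the error is small and the exact solution is regular.
We then compare the remaining discrete evolution with the exact temperature frozen at that step.

\emph{Step 1: choice of the step.} Let $s$ be the least multiple of $\tau$ with $s\ge\kappa/\sqrt\mu$. Since
$\tau\le\kappa$, we have $s\asymp\kappa/\sqrt\mu$. Hence $c\kappa\le s\le C\mu$ and $s\le T/2$. Consider the indices $k$
with $I_k\subset(T-s,T)$. The quantity $h^2D_i^-D_i^+\hat v$ has the form treated in \eqref{secondest}, with
$v=v^+-v^-$. By \eqref{strip}, the restriction to $\m N$ costs the same order. Thus, summing over these indices,
\[
\sum_k\tau\|\one_{\m N}A^ky^k\|_1\le C\ell s^{1-\eta}.
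\]
By \eqref{energyest} and averaging, one of them satisfies
\begin{equation}\label{good}
\|\vartheta^k\m D^k\|_1+\|G^k\|_1+\mu s\|\one_{\m N}A^ky^k\|_1\le C\big(\kappa^2/s+\mu\ell s^{1-\eta}\big).
\end{equation}
Fix this $k$ and write $y=y^k$.

\emph{Step 2: a truncated relative entropy.} We use truncated test functions, as in the theory of entropy
solutions \cite{Ben}. Put $\omega'=\mu\min\{1,\omega/\sigma\}$. Then $A^l\omega'\ge0$ on $\m N$ for all $l$. At each node
let $\m T$ be the projection of $\bb R$ onto $[-\omega',\omega']$, and put
\[
\m H(U)=\int_{\beta_\ep(y)}^U\m T\big(\beta_\ep^{-1}(\xi)-y\big)\,d\xi .
\]
This function is convex, and $\m H(\widehat{u(t_k)})\le G^k$ by \eqref{gap}. Hence
\begin{equation}\label{start}
\m H(U^k)\le G^k+E^k\,\m T(W^k)\le G^k+\vartheta^k\m D^k+\frac\mu\sigma(1-\vartheta^k)\,\omega|E^k| .
\end{equation}
For $k<l\le n$ let $Y=\m T(V^l-y)\in\m X$. Where $V^l-y>Y$, the function $Y$ touches $\omega'$ from below, so
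$A^lY\ge0$. Where $V^l-y<Y$, similarly $A^lY\le0$. Therefore $a^l(V^l-y,Y)\ge a^l(Y,Y)$. By \eqref{at} and
\eqref{poinc},
\[
|a^l(y,Y)|\le\mu\|\one_{\m N}A^ky\|_1+C\sqrt s\,\|\nabla Y\|_2 .
\]
Also $|(f^l-B^lV^l,Y)|\le C\mu$ by \eqref{discb}. Convexity and \eqref{scheme} now give
\[
\|\m H(U^l)\|_1-\|\m H(U^{l-1})\|_1\le\tau(f^l-L^lV^l,Y)\le\tau\big(\mu\|\one_{\m N}A^ky\|_1+C\mu+Cs\big).
\]
Sum over $l$, and use \eqref{start}, \eqref{good} and \eqref{energyest}. We obtain
\[
\|\m H(U^n)\|_1\le C\big(\kappa^2/s+\mu\ell s^{1-\eta}+\mu\kappa/\sigma\big).
\]
Where $\omega\ge\sigma$ we have $\m H(U^n)\ge\bar b\mu(|V^n-y|-\mu)^+$. Moreover,
$\|y-\one_{\m N}\widehat{v(T)}\|_1\le Cs^{1-\eta}$ by \eqref{finalest}. Dividing by $\mu$ proves \eqref{level}.

\emph{Step 3: summation over the levels.} Take $\mu=\kappa^{2/3}$ and $\sigma=\kappa^{1/3}$ in \eqref{level}. The nodes
with $\omega<\sigma$ contribute at most $C\sigma^{2-3\eta}$ to $\|W\|_1$, by \eqref{strip} and \eqref{discb}. Hence
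$\|W\|_1\le C\ell\kappa^{2/3-\eta}$.

Next fix $\sigma>0$ such that $\omega\ge\sigma$ at all nodes whose cells meet $\Omega'$. By \eqref{level}, those of
these nodes with $2\mu<|W|\le4\mu$ contribute at most $C\ell\kappa^{1-\eta}$ to $\sum h^d|W|^{3/2}$. Those with
$|W|\le2\kappa^{2/3}$ contribute at most $C\kappa$. Summing over dyadic $\mu$ gives
\[
\int_{\Omega'}|\tilde W|^p\le C\int_{\Omega'}|\tilde W|^{3/2}\le C\ell\kappa^{1-2\eta}.
\]
Since $\kappa\le Ce_\D^{1-2\eta/\lambda_\Omega}$ and $\eta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose $\Omega'\Subset\Omega$ outside which $\Gamma$ is bounded, and let $p=1/\theta_q$. Then $3/2\le p\le2$ and
$1/p+1/q\le1$. Since the states are bounded,
\[
|\hat{\n I}_\D(\n Q_\D f)-\n J(f)|\le C\|v(T)-\tilde V^n\|_{L_1(\Omega)}+C\|\Gamma\|_q\|v(T)-\tilde V^n\|_{L_p(\Omega')} .
\]
Theorem~\ref{approx} gives the second inequality in \eqref{rate}. The first inequality and \eqref{subopt} follow
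because $\n Q_\D\n P_\D$ is the identity. Applying \eqref{rate} to scheme (i) with $\tau\le h$ shows that $\n J$ is a
uniform limit of weakly continuous functionals on $\n F^R$. So $\n J$ is weakly continuous, which gives the last
assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
We construct perturbations of $r$ that have zero cell means but change the final temperature by $ch^{2/3}$ on average.
Take $T=3$, $R=1$ and $\beta(v)=v+2H(v-1)$, and consider the control $f\equiv1$.

\emph{Step 1: a prescribed mushy region.} Let $\Phi_1$ be smooth, with $0<\Phi_1\le1$ in $\Omega$, with $\Phi_1=1$ on a
cube $Q\Subset\Omega$, and with $\Phi_1=(1-|x|^2)/(2d)$ near $\partial\Omega$. Let $\zeta\in C_c^\infty(\Omega)$ satisfy
$0\le\zeta\le\Phi_1/2$, with $\zeta>0$ on $\{\Phi_1=1\}$. Put $\Phi=\Phi_1-\zeta$, so that $\Phi<1$. Given $g$ supported in
$Q$ with $|g|\le1$, define for $t\le2$
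\[
v=\Phi_1-(1-t)^+\zeta,\qquad u=v+(t-1)^+(\one_Q+g),\qquad r=(1-u_t+\Lap v)/v .
\]
For $t>2$ put $r=(1-\one_Q+\Lap\Phi_1)/\Phi_1$. Both numerators vanish near $\partial\Omega$. Hence
$r=r_0-g\one_{\{1<t<2\}}$, with $r_0$ bounded and independent of $g$. The pair $(u,v)$ is the state up to time $2$.
At that time $v=1$ and $u=2+g$ in $Q$. Afterwards the equation in $Q$ is $u_t-\Lap v=1$, and $\Phi_1$ solves the
stationary equation outside $Q$.

\emph{Step 2: an invisible perturbation.} Let $B\subset Q$ be a cube of side $L=c_*h^{1/3}$ with lower corner $x_B$.
Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi\ge0$ and $\varphi\not\equiv0$. Put
\[
\phi_0(x)=-L^4\varphi\Big(\frac{x-x_B}L\Big),\qquad
\phi(x)=\phi_0(\Xi(x_1),\dots,\Xi(x_d)),\qquad\Xi(s)=s-\frac h{2\pi}\sin\frac{2\pi s}h .
\]
Then $\phi\le0$, $|\phi-\phi_0|\le ChL^3$, and $\phi$ has compact support in $B$ for small $h$. Also
$|\Lap\phi|\le C(L^2+L^3/h)\le1$ if $c_*$ and $h$ are small. Since $\Xi'=0$ on $h\bb Z$, the normal derivative of $\phi$
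vanishes on all cell faces. So $g=\Lap\phi$ has zero mean on every cell.

\emph{Step 3: its effect.} Solve $u_t-\Lap v=1$ in $B\times(2,3]$, with $v=1$ on $\partial B$ and $u(2)=2+\Lap\phi$. The
initial state is stationary for the zero source. By comparison, $u$ is nondecreasing in time. So $p=v-1=(u-3)^+$ is
nonnegative and nondecreasing. Its Baiocchi--Duvaut transform $w(t)=\int_2^tp\in H^1_0(B)$ satisfies
\[
\Lap(w+\phi)=u-t .
\]
On $\{w(t)>0\}$ we have $p(t)>0$, and therefore $\Lap(w+\phi)\ge3-t$. Testing with $(w+\phi)^+$ gives $w\le-\phi$. Thus
$p$ is supported in the support of $\phi$. Consequently, solutions built in disjoint cubes $B$ patch together: the
state in $\Omega$ is $\Phi_1$ plus the sum of the functions $p$.

Let $s=\|\Lap\phi_0\|_\infty\le CL^2$. At $t=3-s$ we have $\Lap(w+\phi-\phi_0)\ge0$ on $\{w>0\}$. Testing with
$(w+\phi-\phi_0-\|\phi-\phi_0\|_\infty)^+$ gives $w(3-s)\le ChL^3$. Hence $w(3)\le ChL^3+s\,p(3)$. At $t=3$ we have
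$\Lap(w+\phi)\le p$. Multiply this by the solution $\psi\in H^1_0(B)$ of $-\Lap\psi=1$, which satisfies
$0\le\psi\le L^2$. We get
\[
cL^{d+4}\le-\int_B\phi\le\int_Bw(3)+L^2\int_Bp(3)\le ChL^{d+3}+CL^2\int_Bp(3).
\]
Since $h/L\to0$, it follows that
\begin{equation}\label{bubble}
\int_Bp(3)\ge cL^2|B|\ge ch^{2/3}|B| .
\end{equation}

\emph{Step 4: one coefficient for infinitely many meshes.} Choose disjoint cubes $Q_j\subset Q$. Pass to a subsequence
$\D_j$ such that $|Q_j|\ge1/|\log h_j|$ and at least half of $Q_j$ can be filled with disjoint cubes of side
$c_*h_j^{1/3}$. Let $g_j$ be the sum of the corresponding functions $\Lap\phi$. Put $g=\sum_j\varsigma_jg_j$, where the
$\varsigma_j\in\{0,1\}$ are independent fair bits.

Let $\Gamma$ be a constant that exceeds by at least $1$ all states for all $|g|\le1$. By comparison, $f\equiv1$ is optimal.
By \eqref{bubble}, changing $\varsigma_j$ changes $\n J_*$ by at least $ch_j^{2/3}/|\log h_j|$. It does not change
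Problem $\m I_{\D_j}$. So, for each $j$,
\[
|\hat{\n I}_{\D_j*}-\n J_*|\ge\tfrac c2\,h_j^{2/3}/|\log h_j|
\]
with probability at least $1/2$. Hence some choice of the bits satisfies this for infinitely many $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
We use a disc of ice that disappears exactly at time $T$. Precise asymptotics for such collapses are known
\cite{HV,HR,KW}. We need only the failure of H\"older continuity, which we prove directly by a self-similar barrier,
in the spirit of \cite{FRS}.

\emph{Step 1: the planar solution.} On the unit disc of the $y$-plane take $\beta(v)=v+H(v+1)$, $\m L=\Lap-1$,
$\Phi=2(|y|^2-1)$, $R=1$ and $f\equiv-1$. Then $p=v+1$ is radial and $u_t=\Lap p-p$ for $t>0$. Comparison with the
stationary functions $\Phi$ and $0$ shows that $u$ is nondecreasing in time and $|p|\le1$.

We use DiBenedetto's theorem \cite{DiB}. It states that bounded weak solutions of the two-phase equation, with lower
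order terms, are continuous in the interior, and up to $t=0$ if the initial temperature is continuous. The interior
modulus of continuity depends only on the data, the bound of the solution, and the distance to the parabolic
boundary.

The function $P=e^tp$ is caloric in $\{p\ne0\}$. Since $p(\cdot,0)$ is subharmonic, the maximum principle gives
$P\ge p(\cdot,0)$ in $\{p<0\}$. A second application gives $P(y,t+s)\ge P(y,t)$ wherever $p(y,t+s)<0$. Thus
$u_t+p\ge0$ in $\{p<0\}$. As $u_t$ is a nonnegative measure, $p(\cdot,t)$ is subharmonic for every $t$, and so it is
nondecreasing in $|y|$.

As $t\to\infty$, $p$ increases locally uniformly to a solution of $\Lap p=p$. This limit is positive near the boundary,
hence everywhere. Let $T$ be the first time at which $p(0,T)=0$. For $t<T$ the set $\{p(\cdot,t)<0\}$ is a disc of some
radius $\varrho(t)$. Outside its closure $p>0$, by the strong maximum principle for subharmonic functions. If
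$p(\cdot,T)$ vanished on a disc, then $P$ would be negative and caloric on that disc for $t<T$, which contradicts
$P(0,T)=0$. Hence $p(y,T)>0$ for $y\ne0$, and $\varrho(t)\to0$ as $t\to T$.

\emph{Step 2: $p(\cdot,T)$ is not H\"older continuous.} The function $w=\int_t^Tp$ satisfies
$\Lap w=u(T)-u(t)+w\ge\frac12$ in $\{|y|<\varrho(t)\}$ for $t$ near $T$. Its oscillation on that disc is therefore at
least $\varrho(t)^2/8$. By continuity of $p$, the oscillation is $o(T-t)$. So $\varrho(t)^2=o(T-t)$.

Given $\eta>0$, choose $\xi_0\in(0,1)$ with $\eta\log(1/\xi_0)\ge e^{1/4}$, and put
$\Theta(\xi)=\int_{\xi_0}^\xi e^{\min\{s,1\}/4}\,ds/s$. Then $4(\xi\Theta')'-\xi\Theta'+\eta\Theta\ge0$ for $\xi>\xi_0$.
This means that $(T-t)^\eta\Theta(|y|^2/(T-t))$ is subcaloric in
\[
\{\xi_0(T-t)<|y|^2<3/4,\ t_*<t<T\}.
\]
It is bounded there and vanishes on the inner boundary. For $t_*$ near $T$, the function $P$ is positive and caloric
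in this region, and it is bounded away from zero on the bottom and on the outer boundary. By comparison,
\[
p(y,T)\ge p(y,T-|y|^2)\ge c_\eta|y|^{2\eta}\qquad\text{for small }y .
\]

Let $\pi\in C_c^\infty(\bb R^2)$ be a radial probability density, and put $\bar p(\varrho)=\int p(\varrho y,T)\pi(y)\,dy$. Then
$\bar p(\varrho)\to0$, but $\bar p(\varrho)$ is not $O(\varrho^\eta)$ for any $\eta>0$. By dyadic summation, for every $\eta>0$
there are arbitrarily small $\varrho$ with
\begin{equation}\label{osc}
\bar p(2\varrho)-\bar p(\varrho)\ge\varrho^\eta .
\end{equation}

\emph{Step 3: higher dimensions.} For $d=2$ put $y=x$. For $d\ge3$ write $x=(x',x_d)$, and put
\[
y=(|x'|-2,x_d),\qquad\m L=\Lap-(d-2)|x'|^{-2}x'\cdot\nabla_{x'}-1 .
\]
In both cases let $\Omega=\{|y|<1\}$ and $\Omega'=\{|y|<1/2\}$. On functions of $y$ the operator $\m L$ acts as
$\Lap_y-1$. So the planar solution is the state in $\Omega$ for $f\equiv-1$.

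\emph{Step 4: the discrete state is too smooth.} Let $\zeta\in C_c^\infty(\bb R^2)$ be the radial solution of
$\Lap\zeta=\frac14\pi(\cdot/2)-\pi$, and put $\psi(x)=\zeta(y/\varrho)$. Its support has measure $O(\varrho^2)$, and for some
$c_d>0$,
\[
(v(T),\Lap\psi)=c_d\big(\bar p(2\varrho)-\bar p(\varrho)\big)+O(\varrho),\qquad\|\Lap\psi\|_q\le C\varrho^{2/q-2}.
\]
By \eqref{scheme} and \eqref{discb}, $|L^nV^n|\le C/\tau$ on $\m N$. For $h\le\varrho$, the grid function $L^{n*}\psi$ differs
from $-\Lap\psi$ on each cell by $O(\varrho^{-1}+h\varrho^{-3})$. Hence
\[
|(\tilde V^n,\Lap\psi)|\le C(\varrho^2/\tau+\varrho+h/\varrho).
\]
Take $\eta<1/3$, take $\varrho$ as in \eqref{osc}, and let $n=\lceil\varrho^{2\eta-2}\rceil$. The last bound is then
$o(\varrho^\eta)$. Therefore, with $q'=q/(q-1)$,
\[
\|v(T)-\tilde V^n\|_{L_{q'}(\Omega')}\ge c\varrho^{2-2/q+\eta}.
\]
Since $\eta$ is arbitrary, $\tau^{-\theta}\|v(T)-\tilde V^n\|_{L_{q'}(\Omega')}$ is unbounded for every $\theta>1-1/q$. By the
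Banach--Steinhaus and Baire theorems, there is a single $g\in L_q(\Omega')$, extended by zero, for which
$\tau^{-\theta}(v(T)-\tilde V^n,g)$ is unbounded for all such $\theta$.

Let $M$ bound all continuous and discrete states. If $\Gamma\le-M$, then the control $-1$ is optimal in both problems,
by comparison. Hence
\[
\hat{\n I}_{\D*}-\n J_*=\|\tilde V^n\|_2^2-\|v(T)\|_2^2+2(v(T)-\tilde V^n,\Gamma).
\]
The errors for the targets $-M-g^-$ and $-M-g^+$ differ by $2(v(T)-\tilde V^n,g)$. So one of these two targets has the
required property.
\end{proof}

\end{document}
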